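\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\rank}{rank}
\def\trans{^{\top}}
\def\bA{{\bf A}}\def\bB{{\bf B}}\def\bD{{\bf D}}\def\bE{{\bf E}}
\def\bG{{\bf G}}\def\bH{{\bf H}}\def\bI{{\bf I}}\def\bM{{\bf M}}
\def\bU{{\bf U}}\def\bV{{\bf V}}\def\bX{{\bf X}}\def\bY{{\bf Y}}\def\bZ{{\bf Z}}
\def\ba{\boldsymbol{a}}\def\be{\boldsymbol{e}}\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}\def\bz{\boldsymbol{z}}
\def\bbeta{\boldsymbol{\beta}}\def\bmu{\boldsymbol{\mu}}\def\btheta{\boldsymbol{\theta}}
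\def\bDelta{\boldsymbol{\Delta}}\def\bPi{\boldsymbol{\Pi}}
\def\mbR{\mathbb{R}}\def\mbE{\mathbb{E}}\def\mbP{\mathbb{P}}\def\mbB{\mathbb{B}}
\def\mcV{\mathcal{V}}

\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Convergence Rate for Generalized Reduced-Rank Regression with Homogeneity Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsity, low rank, and approximate equality among columns each reduce the cost of estimating a coefficient matrix. Dong, Xu and Guan (2025) stated a convergence rate for maximum likelihood estimation under all three constraints. In this paper, we derive a finite-sample bound for their estimator from one orthogonal projection and one net argument, with Hoeffding's inequality as the only external result. Their theorem cannot be proved exactly as printed. It omits the cost of the unconstrained coefficients, and its first part can understate the effect of within-group variation when the rank grows. We prove the printed rates under explicit provisos on the problem parameters, and show by Gaussian counterexamples that these provisos are necessary. They hold automatically when there are at least two groups and the rank and the number of unconstrained covariates are bounded. We also prove a corrected statement that needs no proviso.
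\end{abstract}

\section{Introduction}

Regression with many responses arises whenever related outcomes, such as the choices of different consumers or the locations of different species, are explained by common covariates. The coefficient matrix is then too large to estimate without some structure. One option is to let similar responses share information. \citet{price2018cluster} do so with a cluster fusion penalty. \citet{duan2023} and \citet{chen2026} allow the parameters within a cluster to be only approximately equal, and \citet{li2026} let the pattern of sharing depend on the predictor.

A second option is to assume that the matrix has low rank and few nonzero rows, for which error bounds were obtained by \citet{bunea2012} and \citet{she2017}. \citet{she2022} combine low rank with exact clustering of the rows. Their analysis, which also covers fixed points of an algorithm, proceeds through the metric entropy of the associated manifolds and a count of partitions. \citet{dong2025} bring row sparsity, low rank, and approximate clustering of the columns together in a generalized linear model. Their main result, Theorem~1 of that paper, describes how the error depends on the number of groups and the variation within them.

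In this paper, we give an elementary analysis of their estimator and make three contributions. First, we prove a finite-sample error bound without chaining, peeling, or an entropy calculation for the set of approximately clustered matrices. The idea is to project the error onto the span of the true and the estimated group indicators. The projection is low-dimensional, the remainder is small, and both have low rank, so one estimate controls both. Second, we read off the two parts of the theorem of \citet{dong2025} from this bound, each under an explicit proviso. Third, we show that the printed theorem is false when the provisos fail. Thus, in the sparse regime for which it was proposed, we prove it for exactly those parameter sequences for which it is true.

The ingredients are known. A likelihood comparison followed by a union bound over discrete structures is the strategy of \citet{bunea2012} and \citet{she2022}. The projection form of the $K$-means criterion appears in \citet{zha2001}, and separating a shared component from a small deviation is common in multi-task learning \citep{duan2023,li2026}. Our net argument is the usual one for operator norms \citep[Section~4.4]{vershynin2018}, applied to the factors of a low-rank matrix in the spirit of \citet{candes2011}. \citet{dong2025} defer their own proof to an appendix and a supplement that we have not seen, and we know of no other proof. Our comparisons with their work therefore concern its statements.

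Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:theory} gives the conditions and results, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:upper} contains the entire proof of the rates. The counterexamples, on which that proof does not depend, are in Appendix~\ref{app:lower}.

\smallskip
\noindent\textbf{Notations.} For a matrix $\bM$, the symbols $\norm{\bM}_F$, $\norm{\bM}_{\op}$ and $\norm{\bM}_{2,0}$ stand for its Frobenius norm, operator norm and number of nonzero rows. The trace inner product is $\inner{\cdot,\cdot}$. We obtain $\bM_J$ by setting the rows outside $J$ to zero, and call $\bM$ supported on $J$ if $\bM=\bM_J$. Limits are taken as $n\to\infty$, and all dimensions and tuning parameters may vary with $n$.

\section{Problem Formulation}\label{sec:model}

\subsection{Basic model setups}

We use the setting of \citet{dong2025}. The covariates $\bz_i\in\mbR^q$ and $\bx_i\in\mbR^p$ are treated as fixed, and $q\ge1$ because $\bz_i$ contains the intercept. The responses $\by_1,\dots,\by_n\in\mbR^m$ are independent, with
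\[
\mbE(\by_i)=\nabla b(\btheta_i^*),\qquad \btheta_i^*=\bA^{*\top}\bz_i+\bB^{*\top}\bx_i .
\]
Here $b(\btheta)=\log(1+\sum_j e^{\theta_j})$ gives the multinomial logistic model, and $b(\btheta)=\sum_j b_j(\theta_j)$ gives the generalized linear model with cumulant functions $b_j$.

Stack the observations as the rows of $\bY$, $\bZ$ and $\bX$. Put $\wt\bX=[\bZ,\bX]$, $\wt\bB=[\bA\trans,\bB\trans]\trans$ and $b(\wt\bB)=\sum_i b(\bA\trans\bz_i+\bB\trans\bx_i)$. The negative log-likelihood and its score at the truth are
\begin{equation}\label{eq:score}
\ell(\wt\bB)=b(\wt\bB)-\inner{\bY,\wt\bX\wt\bB},\qquad
\bG=-\nabla\ell(\wt\bB^*)=\wt\bX\trans\bE,
\end{equation}
where $\bE=\bY-\mbE(\bY)$.

\subsection{Homogeneity pursuit as a projection}

Let $m,p\ge2$, $s\le p$, $1\le r\le\min(s,m)$, $1\le K\le m$ and $\gamma\ge0$. For a labelling $g\in\{1,\dots,K\}^m$, let $\mcV_g\subseteq\mbR^m$ be the space of vectors that are constant on each group. Its dimension is at most $K$. If $\bPi_g$ is the orthogonal projector onto $\mcV_g$, then $\bB\bPi_g$ replaces every column $\bbeta_j$ of $\bB$ by the mean of its group. The $K$-means penalty is therefore
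\begin{equation}\label{eq:km}
P_{km}(\bB)=\min_{g,\bmu_1,\dots,\bmu_K}\sum_{j=1}^m\norm{\bbeta_j-\bmu_{g_j}}_2^2
=\min_g\norm{\bB(\bI-\bPi_g)}_F^2 .
\end{equation}
The estimator $(\wh\bA,\wh\bB)$ is any minimizer of $\ell$ over
\[
\wt\mbB_{rs\gamma}=\bigl\{\wt\bB:\ \bA\in\mbR^{q\times m},\ \norm{\bB}_{2,0}\le s,\ \rank(\bB)\le r,\ P_{km}(\bB)\le\gamma\bigr\},
\]
and this set is assumed to contain $\wt\bB^*$. We write
\[
\bDelta=[\wh\bA\trans,\wh\bB\trans]\trans-\wt\bB^*,\qquad
\Err=\norm{\wh\bA-\bA^*}_F+\norm{\wh\bB-\bB^*}_F,
\]
so that $\norm{\bDelta}_F\le\Err\le\sqrt2\norm{\bDelta}_F$.

\begin{remark}
\citet{dong2025} write $\rank(\bB)\le r$ in the solution space but $\rank(\bB)=r$ in the optimization. A minimizer of the latter problem also minimizes over $\wt\mbB_{rs\gamma}$, because feasible matrices of rank $r$ are dense whenever they exist. For $\gamma>0$, shrink $\bB$ slightly and perturb it within $s$ rows. For $\gamma=0$, existence forces $r\le K$, and one can split the columns into exactly $K$ groups of equal columns and perturb the $s\times K$ matrix of centers.
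\end{remark}

\section{Theoretical Justifications}\label{sec:theory}

We begin with the quantities that enter the rates. Call $\bv\in\mbR^{q+p}$ \emph{$2s$-sparse} if at most $2s$ of its last $p$ entries are nonzero, and let $\norm{\wt\bX}_{2s,\op}$ be the maximum of $\norm{\wt\bX\bv}_2$ over such unit vectors. Following \citet{dong2025}, set
\begin{gather*}
\nu_1=s\log p+m\log K,\qquad \nu_2=[s+\min(K^2,m)]\min(r,K)\log m,\\
\xi(x)=\sqrt{xr(s+m)}+\sqrt{\nu_1}+\sqrt{\nu_2},\qquad
\zeta_n^2=n^{-2}\min\{\nu_1,\nu_2,r(s+m)\}\norm{\wt\bX}_{2s,\op}^2,
\end{gather*}
where $\xi$ is their $\xi_{m,K}$. Our bound involves the two dimensions
\[
d_1=qm+\nu_1+(s+K)\min(r,K),\qquad d_2=r(s+m).
\]

\subsection{Technical conditions}

\begin{condition}\label{cond:1}
For some $\kappa>0$ and all $\wt\bB_1,\wt\bB_2\in\wt\mbB_{rs\gamma}$,
\[
b(\wt\bB_2)-b(\wt\bB_1)\ge\inner{\nabla b(\wt\bB_1),\wt\bB_2-\wt\bB_1}+\frac{n\kappa}{2}\norm{\wt\bB_2-\wt\bB_1}_F^2 .
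\]
\end{condition}

\begin{condition}\label{cond:2}
For some $\rho>0$, $\norm{\wt\bX}_{2s,\op}\le\rho\sqrt n$.
\end{condition}

\begin{condition}\label{cond:3}
For a constant $\tau>0$, each row $\be_i$ of $\bE$ satisfies $\mbP(|\ba\trans\be_i|>x)\le2\exp(-x^2/\tau)$ for all unit vectors $\ba$ and all $x>0$.
\end{condition}

These are the three conditions of \citet{dong2025}: restricted strong convexity, an upper bound on sparse eigenvalues, and sub-Gaussian noise. The entries within a row of $\bE$ may be dependent. With
\[
\sigma=\frac{\rho}{\kappa\sqrt n},\qquad \bar\gamma=\frac{\kappa^2\gamma}{\zeta_n^2},
\]
part (a) of their theorem asserts that, if $\bar\gamma=O(1)$, then
\begin{equation}\label{eq:ratea}
\Err=O_P\{\sigma\xi(\gamma)\},
\end{equation}
and part (b) asserts that, if $\bar\gamma\to\infty$, then
\begin{equation}\label{eq:rateb}
\Err=O_P\{\sigma\xi(1)\}.
\end{equation}

\subsection{Main results}

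One inequality covers both regimes.

\begin{theorem}\label{thm:1}
Under Conditions \ref{cond:1}--\ref{cond:3}, there is an absolute constant $C$ such that, for every $t>0$, with probability at least $1-6e^{-t}$,
\[
\norm{\bDelta}_F^2\le C\Bigl[\tau\sigma^2(d_1+t)+\min\bigl\{\tau\sigma^2d_2,\ \sigma\sqrt{\tau\gamma d_2}\bigr\}\Bigr].
\]
\end{theorem}

The term $d_1$ pays for $\bA^*$, the support, the labels and the group centers. The centers cost $(s+K)\min(r,K)$, which improves on $\nu_2$ by removing $\log m$ and replacing $\min(K^2,m)$ with $K$. The minimum pays for within-group variation. It vanishes at $\gamma=0$ and never exceeds the usual cost of a rank-$r$ matrix of size $s\times m$. The rates of \citet{dong2025} follow by comparing terms.

\begin{theorem}\label{thm:2}
Under Conditions \ref{cond:1}--\ref{cond:3}, the following hold for any behavior of $\bar\gamma$.
\begin{enumerate}
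\item[(a).] The rate \eqref{eq:ratea} holds provided that
\begin{equation}\label{eq:prova}
qm+\sigma^{-1}\sqrt{\gamma d_2}=O\{\xi^2(\gamma)\}.
\end{equation}
\item[(b).] The rate \eqref{eq:rateb} holds provided that
\begin{equation}\label{eq:provb}
qm=O\{\xi^2(1)\}.
\end{equation}
\item[(c).] Without any proviso, $\Err=O_P\bigl[\sigma\bigl\{\sqrt{qm}+\xi(\min(\bar\gamma,1))\bigr\}\bigr]$.
\end{enumerate}
\end{theorem}

Suppose that $q$ is bounded, in keeping with the role of $\bz_i$ as a low-dimensional covariate. Then \eqref{eq:provb} always holds, and part (b) of the original theorem is recovered verbatim. Suppose also that $K\ge2$ and $\bar\gamma=O(1)$. Then $qm=O(\nu_1)$ and $\gamma/\sigma^2=O\{\min(\nu_2,d_2)\}$. Hence \eqref{eq:prova} holds if $r$ is bounded, or if $\gamma=0$, or if $K$ is bounded and $rs\log m=O(m)$. Part (c) repairs the statement in general by adding $\sqrt{qm}$ and measuring $\gamma$ in units of $\zeta_n^2/\kappa^2$.

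The next result shows that no other proof could weaken the provisos.

\begin{theorem}\label{thm:3}
Take any sequence of parameters with $s\le\min(m,p/2)$, and any designs for which the linear model with independent $N(0,1)$ errors satisfies Conditions \ref{cond:1} and \ref{cond:2} with fixed $\kappa$ and $\rho$. One can multiply $r-1$ columns of $\bX$ by a constant $L\ge1$ and choose $\wt\bB^*\in\wt\mbB_{rs\gamma}$ so that Conditions \ref{cond:1}--\ref{cond:3} hold with constants $(\kappa,L\rho,2)$, the ratio $\bar\gamma$ changes by a factor in $[L^{-2},1]$, and in the resulting model:
\begin{enumerate}
\item[(a).] if $\bar\gamma=O(1)$ and \eqref{eq:prova} fails, then \eqref{eq:ratea} fails;
\item[(b).] if \eqref{eq:provb} fails, then \eqref{eq:rateb} fails.
\end{enumerate}
\end{theorem}

Each term in \eqref{eq:prova} can cause a failure. Start from $\wt\bX\trans\wt\bX=n\bI$ with $q=1$, $p=m$ and $n=m^3$. If $K=r=s=1$ and $\gamma=0$, then $\xi^2(\gamma)\asymp\log m$, although $m$ intercepts must be estimated. If instead $K=2$, $r=s=\lfloor m^{3/4}\rfloor$ and $\gamma=s/n$, then $\bar\gamma=O(1)$ and $\xi^2(\gamma)\asymp m$, whereas $\sigma^{-1}\sqrt{\gamma d_2}\asymp m^{5/4}$. Both examples have $\max(q,s,r)\ll\min(n,m,p)$, as assumed by \citet{dong2025}.

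\section{Discussion}\label{sec:discussion}

In this paper, we have reduced the analysis of approximate column homogeneity to a standard estimate for low-rank matrices. The reduction works because multiplying on the right by a projector cannot increase the row support, the rank or the Frobenius norm. It uses only feasibility and the inequality $\ell(\wt\bB^*+\bDelta)\le\ell(\wt\bB^*)$, so Theorems \ref{thm:1} and \ref{thm:2} apply to any estimate with these two properties.

The second counterexample arises because the estimator can spend its budget $\gamma$ on fitting noise along irrelevant predictors of larger norm, and will discard true predictors to do so. Constrained least squares is known to be suboptimal for some constraint sets \citep{chatterjee2014}. Theorem~\ref{thm:3} likewise concerns one estimator and is not a minimax lower bound. We have not studied the penalized formulation of \citet{dong2025} or the iterates of their algorithm.

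\appendix
\section{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}\label{app:upper}

We use Hoeffding's inequality in the following form \citep[Proposition~2.5.2 and Theorem~2.6.2]{vershynin2018}. If $W_1,\dots,W_n$ are independent and centered, with $\mbP(|W_i|>x)\le2\exp(-x^2/a_i^2)$ for all $x>0$, then $\mbP(|\sum_iW_i|>x)\le2\exp(-cx^2/\sum_ia_i^2)$ for an absolute constant $c>0$. Under Condition~\ref{cond:3}, every fixed nonzero $\bH\in\mbR^{n\times m}$ thus satisfies
\begin{equation}\label{eq:hoeffding}
\mbP(|\inner{\bE,\bH}|>x)\le2\exp\{-cx^2/(\tau\norm{\bH}_F^2)\}.
\end{equation}
Put $C_0=2\sqrt{(\log9)/c}$. Both propositions below assume Conditions \ref{cond:2} and \ref{cond:3}.

\begin{proposition}\label{prop:net}
Fix an integer $k\ge1$, a subspace $\mcV\subseteq\mbR^m$, and a set $J\subseteq\{1,\dots,q+p\}$ containing at most $2s$ of the last $p$ indices. Let $N=k(|J|+\dim\mcV)$ and $u>0$. With probability at least $1-2e^{-u}$,
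\[
\inner{\bG,\bM}\le C_0\rho\sqrt{n\tau(N+u)}\,\norm{\bM}_F
\]
for all $\bM$ of rank at most $k$ that are supported on $J$ and have their rows in $\mcV$.
\end{proposition}

\begin{proof}
Consider two normed spaces: the $(q+p)\times k$ matrices $\bU$ supported on $J$, with the Frobenius norm, and the $m\times k$ matrices $\bV$ with columns in $\mcV$, with the operator norm. Their dimensions sum to $N$. Let $\omega$ be the maximum of $\inner{\bG,\bU\bV\trans}$ over their unit balls. By the singular value decomposition, each $\bM$ in the statement equals $\norm{\bM}_F\bU\bV\trans$ for such a pair, so it suffices to bound $\omega$.

A maximal $1/4$-separated subset of the unit ball of a $d$-dimensional normed space is a $1/4$-net. It has at most $9^d$ points, because the open balls of radius $1/8$ around them are disjoint and lie in the ball of radius $9/8$. Choose such a net in each of our two spaces. The identity
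\[
\bU\bV\trans=\bU_0\bV_0\trans+(\bU-\bU_0)\bV\trans+\bU_0(\bV-\bV_0)\trans
\]
gives $\omega\le\max\inner{\bE,\wt\bX\bU_0\bV_0\trans}+\omega/2$, where the maximum is over at most $9^N$ pairs of net points. Each pair has $\norm{\wt\bX\bU_0\bV_0\trans}_F\le\rho\sqrt n$ by Condition~\ref{cond:2}. By \eqref{eq:hoeffding} and a union bound, $\omega\le2\rho\sqrt{n\tau(N\log9+u)/c}$ with probability at least $1-2e^{-u}$.
\end{proof}

\begin{proposition}\label{prop:split}
Fix $\wt\bB^0\in\wt\mbB_{rs\gamma}$ and $t>0$. With probability at least $1-6e^{-t}$, every difference $\bM=\wt\bB-\wt\bB^0$ with $\wt\bB\in\wt\mbB_{rs\gamma}$ satisfies
\[
\inner{\bG,\bM}\le5C_0\rho\sqrt{n\tau}\Bigl\{\sqrt{d_1+t}\,\norm{\bM}_F+\sqrt{d_2}\,\min(\norm{\bM}_F,\sqrt\gamma)\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $S$ be a set of $s$ rows supporting $\bB$, and let $g$ attain the minimum in \eqref{eq:km}. Fix $S^0$ and $g^0$ in the same way for $\bB^0$. Let $\bPi$ be the orthogonal projector onto $\mcV_g+\mcV_{g^0}$, and write $\bM=\bM_0+\bM_1+\bM_2$, where
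\[
\bM_0=\bM_{\{1,\dots,q\}},\qquad \bM_1=(\bM-\bM_0)\bPi,\qquad \bM_2=(\bM-\bM_0)(\bI-\bPi).
\]
Each piece has Frobenius norm at most $\norm{\bM}_F$. Since the range of $\bPi$ contains both $\mcV_g$ and $\mcV_{g^0}$,
\begin{equation}\label{eq:small}
\norm{\bM_2}_F\le\norm{\bB(\bI-\bPi_g)}_F+\norm{\bB^0(\bI-\bPi_{g^0})}_F\le2\sqrt\gamma .
\end{equation}
The pieces fall under Proposition~\ref{prop:net} with the following choices, which depend only on $(S,g)$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Piece & $J$ & $\mcV$ & $k$ & Bound on $N$\\
\midrule
$\bM_0$ & $\{1,\dots,q\}$ & $\mbR^m$ & $\min(q,m)$ & $2qm$\\
$\bM_1$ & $S\cup S^0$ & $\mcV_g+\mcV_{g^0}$ & $2\min(r,K)$ & $4(s+K)\min(r,K)$\\
$\bM_2$ & $S\cup S^0$ & $\mbR^m$ & $2r$ & $4d_2$\\
\bottomrule
\end{tabular}
\end{center}
There are at most $p^sK^m=e^{\nu_1}$ pairs $(S,g)$. With $u=\nu_1+t$, the three bounds therefore hold for all pairs at once with probability at least $1-6e^{-t}$. The factor $\sqrt{N+u}$ is at most $2\sqrt{d_1+t}$ for $\bM_0$ and $\bM_1$, and at most $\sqrt{d_1+t}+2\sqrt{d_2}$ for $\bM_2$. Adding the three bounds and using \eqref{eq:small} proves the claim.
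\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $\delta=\norm{\bDelta}_F$ and $a=10C_0\sigma\sqrt\tau$. Optimality, \eqref{eq:score} and Condition~\ref{cond:1} give
\[
0\ge\ell(\wt\bB^*+\bDelta)-\ell(\wt\bB^*)\ge\frac{n\kappa}{2}\delta^2-\inner{\bG,\bDelta}.
\]
On the event of Proposition~\ref{prop:split} with $\wt\bB^0=\wt\bB^*$, it follows that
\[
\delta^2\le a\sqrt{d_1+t}\,\delta+a\sqrt{d_2}\,\min(\delta,\sqrt\gamma).
\]
Bounding the minimum by $\delta$ yields $\delta^2\le2a^2(d_1+t)+2a^2d_2$. Bounding it by $\sqrt\gamma$, and the first term by $\{a^2(d_1+t)+\delta^2\}/2$, yields $\delta^2\le a^2(d_1+t)+2a\sqrt{\gamma d_2}$. The smaller of these two bounds gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Since $K\le\min(K^2,m)$ and $2\log m\ge1$, and since $\zeta_n^2\le\rho^2\nu_1/n$ by Condition~\ref{cond:2}, we have
\begin{equation}\label{eq:compare}
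d_1\le qm+2\xi^2(0),\qquad \gamma\le\bar\gamma\sigma^2\xi^2(0).
\end{equation}
Theorem~\ref{thm:1} and the first inequality give
\[
\Err^2/\sigma^2=O_P\bigl[qm+\xi^2(0)+\min\{d_2,\ \sigma^{-1}\sqrt{\gamma d_2}\}\bigr].
\]
This proves (a), and also (b) because $d_2\le\xi^2(1)$. For (c), the second inequality in \eqref{eq:compare} shows in addition that $\sigma^{-1}\sqrt{\gamma d_2}\le\xi(0)\sqrt{\bar\gamma d_2}\le\xi^2(\bar\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{app:lower}

\noindent\textbf{Construction.} Choose disjoint sets $S$ and $T$ among the last $p$ indices, with $|S|=s$ and $|T|=r-1$, and a subset $S'\subset S$ of size $r-1$. Fix $L\ge1$ such that
\begin{equation}\label{eq:L}
L\sqrt\kappa>20C_0\rho+\rho^2/2 .
\end{equation}
The new design is $\wt\bX\bD$, where $\bD$ is diagonal with entries $L$ on $T$ and $1$ elsewhere.

In the Gaussian model, Condition~\ref{cond:1} is equivalent to $\norm{\wt\bX\bv}_2^2\ge n\kappa\norm{\bv}_2^2$ for all $2s$-sparse $\bv$. Indeed, $\bv\mathbf 1\trans$ is a difference of two feasible matrices, and the converse follows column by column. Since $\bD$ preserves supports and $\norm{\bv}_2\le\norm{\bD\bv}_2\le L\norm{\bv}_2$, the claims about the conditions and $\bar\gamma$ follow. A minimizer exists because $\ell$ is coercive on the closed set $\wt\mbB_{rs\gamma}$.

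Put $h=\sqrt{n\gamma rm}$. As $rm\le d_2\le2rm$, we have $h\asymp\sigma^{-1}\sqrt{\gamma d_2}$. Let $\bA^*=\mathbf0$, and let $\bB^*$ have all entries equal to $\sqrt{h/(nrm)}$ in the rows $S$ and zero elsewhere. This choice is feasible, and each row in $S$ has squared norm $h/(nr)$. We keep the notation $\bG=\wt\bX\trans\bE$ for the unscaled design. Then $\bDelta$ maximizes
\[
F(\bM)=\ell(\wt\bB^*)-\ell(\wt\bB^*+\bM)=\inner{\bG,\bD\bM}-\tfrac12\norm{\wt\bX\bD\bM}_F^2
\]
subject to $\wt\bB^*+\bM\in\wt\mbB_{rs\gamma}$.

\medskip
\noindent\textbf{The term $qm$.} Since $\bA$ is unconstrained, $\bZ\trans(\bE-\wt\bX\bD\bDelta)=\mathbf0$. If $\bPi_Z$ is the projector onto the $q$-dimensional column space of $\bZ$, then
\[
nL^2\rho^2\norm{\bDelta}_F^2\ge\norm{\wt\bX\bD\bDelta}_F^2\ge\norm{\bPi_Z\bE}_F^2\sim\chi^2_{qm}.
\]
Hence \eqref{eq:rateb} forces \eqref{eq:provb}, which proves (b). Likewise, \eqref{eq:ratea} forces $qm=O\{\xi^2(\gamma)\}$.

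\medskip
\noindent\textbf{The term $h$.} Suppose that $\bar\gamma=O(1)$ and \eqref{eq:ratea} holds, but \eqref{eq:prova} fails. By the preceding step, we may pass to a subsequence on which $h/\xi^2(\gamma)\to\infty$. Then \eqref{eq:compare} and \eqref{eq:ratea} give
\begin{equation}\label{eq:negligible}
d_1=o(h),\qquad n\gamma=o(h),\qquad n\norm{\bDelta}_F^2=o_P(h).
\end{equation}
Moreover, $rm=h^2/(n\gamma)\gg h\gg d_1\ge m$, so $h$, $r$ and $m\ge r$ all diverge. We derive incompatible bounds on $F(\bDelta)$.

For the lower bound, take $\bM=\sqrt\gamma\,\bG_T/\norm{\bG_T}_F-\wt\bB^*_{S'}$. The matrix $\wt\bB^*+\bM$ is supported on the $s$ rows $(S\setminus S')\cup T$, has rank at most $r$, and lies within $\sqrt\gamma$ of a matrix with equal columns. It is therefore feasible. The variable $\norm{\bG_T}_F^2$ is a sum of $m$ independent copies of a nonnegative Gaussian quadratic form, with mean $\mu\ge n\kappa(r-1)$ and variance at most $2\mu^2$. Chebyshev's inequality gives $\sqrt\gamma\norm{\bG_T}_F\ge\{\sqrt\kappa-o_P(1)\}h$. Also, $\inner{\bG,\wt\bB^*_{S'}}$ is centered with variance at most $\rho^2h$, and $\norm{\wt\bX\bD\bM}_F^2\le\rho^2(L^2n\gamma+h)$. Thus
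\begin{equation}\label{eq:lower}
F(\bDelta)\ge F(\bM)\ge\{L\sqrt\kappa-\rho^2/2-o_P(1)\}h .
\end{equation}

For the upper bound, each row of $S$ on which the estimate vanishes contributes $h/r$ to $n\norm{\bDelta}_F^2$. By \eqref{eq:negligible}, there are $o_P(r)$ such rows. The sparsity constraint then leaves the estimate only $o_P(r)$ nonzero rows in $T$. On $T$ the error equals the estimate, and setting rows to zero cannot increase $P_{km}$. So, with probability tending to one, $\bDelta_T\in\wt\mbB_{r's\gamma}$ for $r'=\lfloor r/L^2\rfloor$. Apply Proposition~\ref{prop:split} with $\tau=2$ and $t=\sqrt h$, once with center $\wt\bB^*$ and rank $r$, and once with center $\mathbf0$ and rank $r'$. By \eqref{eq:negligible} and $s\le m$,
\[
\inner{\bG,\bDelta}\le\{10C_0\rho+o_P(1)\}h,\qquad
\inner{\bG,\bDelta_T}\le\{10C_0\rho/L+o_P(1)\}h .
\]
Consequently,
\[
F(\bDelta)\le\inner{\bG,\bDelta}+(L-1)\inner{\bG,\bDelta_T}\le\{20C_0\rho+o_P(1)\}h,
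\]
which contradicts \eqref{eq:L} and \eqref{eq:lower}. This proves (a). \qed

\begin{remark}
The failure is not caused by overstating the rank. When $\gamma>0$, we can give $\bB^*$ rank exactly $r$ by adding a matrix supported on $S'$ with Frobenius norm at most $\sqrt\gamma$. Because $n\gamma=o(h)$, we still have $n\norm{\wt\bB^*_{S'}}_F^2\le\{1+o(1)\}h$. If the estimate vanishes on $j$ rows of $S$, then $\sqrt{jh/r}\le\sqrt n\norm{\bDelta}_F+\sqrt{n\gamma}$, so again $j=o_P(r)$. The rest of the proof is unchanged.
\end{remark}

\end{document}
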